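# What the Discarded Replicates of the Online Bootstrap Estimate in Nonconvex Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online bootstrap for nonconvex stochastic gradient descent (SGD) discards every replicate that strays from the local minimum found by SGD. We ask whether these replicates estimate anything. For almost every data stream, we find the exact exponential rate of the conditional probability that a replicate is lost to another minimum after time $N$. With Poisson(1) weights, it equals the rate of the probability that SGD itself moves to that minimum.

No other weight distribution has this property, although all weights with mean and variance one are equivalent in the Gaussian theory. For light-tailed weights we determine the worst-case error in the exponent exactly. Uniform weights can be wrong by any factor in either direction. In the Gaussian mixture model, exponential weights report no barrier at all.

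## 1 Introduction

When an objective function $F$ has several local minima, an optimizer can only promise to find one of them. Stochastic gradient descent,
$$\theta_n=\theta_{n-1}-\gamma_n\nabla f(\theta_{n-1};y_n),\qquad \gamma_n=Cn^{-\alpha},\tag{1}$$
does so in one pass over the observations $y_n$, and the minimum it finds is random. The multiplier bootstrap of Fang, Xu and Yang (2018) measures the uncertainty of (1) by running replicates
$$\theta^*_n=\theta^*_{n-1}-\gamma_nw_n\nabla f(\theta^*_{n-1};y_n),\qquad\theta_0^*=\theta_0,\tag{2}$$
on the same stream, with i.i.d. weights $w_n$ of mean and variance one.

For convex problems this procedure is well understood. Fang et al. proved its consistency, Sheshukova et al. (2025) gave non-asymptotic error bounds, and Butyrin et al. (2026) obtained sharper results for linear recursions.

Zhong, Kuffner and Lahiri (2023) extended it to nonconvex objectives. A replicate may now settle in a different minimum from SGD, so their algorithms keep a replicate only if $\|\theta_N^*-\theta_N\|\le r_0$. The surviving replicates give a confidence interval for $\lim\theta_n$. That interval fails if SGD abandons its present basin after time $N$, and the procedure does not estimate this risk. We therefore ask:

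> *Does the rate at which replicates are lost to other minima estimate the probability that SGD itself will be lost?*

There are reasons to doubt it. Near a minimum, a replicate has twice the noise variance of SGD. Moreover, SGD escapes only on a very atypical data stream, whereas the replicates are tied to the typical stream that was observed. The answer turns out to depend on the whole weight distribution. We make three contributions.

- We show that, for almost every stream, a replicate at $x$ at time $N$ converges to the minimum $\theta'$ with conditional probability $\exp\{-(V_W(x,\theta')+o(1))/\gamma_N\}$, where $V_W$ is an explicit barrier (Theorem 1). The result holds over the infinite horizon, in any dimension and for every $0<\alpha<1$. Saddle points need not be strict.

- We show that the bootstrap exponent equals that of SGD in every problem if and only if the weights are Poisson(1) (Theorem 2). With these weights, the lost replicates also concentrate on the same escape routes as SGD. The two positivity hypotheses of Zhong et al. hold automatically (Corollary 1).

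- We determine the exact extremes of the ratio of the two barriers for other light-tailed weights (Theorem 3). Every such law with variance one ranks the possible destinations wrongly in some problem (Corollary 2).

For SGD alone, upper bounds on the probability of leaving a basin were given by Borkar (2002), Thoppe and Borkar (2019) and Zhong et al. Large deviations for decreasing steps go back to Kushner (1984) and Dupuis and Kushner (1985). Azizian et al. (2024, 2025) developed the theory of Freidlin and Wentzell (2012) for nonconvex SGD with constant steps. The part of Theorem 1 that concerns SGD belongs to this tradition. These works average over the data, which gives the wrong answer for the bootstrap (Proposition 1(c)).

The closest work on the bootstrap concerns the weighted empirical measure of a fixed sample. Barbe and Bertail (1995) and Trashorras and Wintenberger (2014) studied which weights reproduce the rate in Sanov's theorem given the data. The idea that normalized Poisson weights suit rare events comes from there. Poisson weights are also standard in online bagging (Oza and Russell, 2001). The fixed-sample results do not transfer to (2), because a Poisson replicate does *not* have the same pathwise large deviations as SGD (Section 5.1). The agreement we find appears only when the time of escape is left free. To our knowledge, conditional escape probabilities of the online bootstrap have not been studied before.

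### 1.1 Notations and Global Assumptions

The parameter space is $\mathbb R^d$, and $0<\alpha<1$. The $y_n$ are i.i.d. We write $g=\nabla f$ and assume $\mathbb Eg(x;y)=\nabla F(x)$.

The weights are i.i.d., independent of the data, with law $W$, mean one and finite variance. We put
$$\Lambda(s)=\log\mathbb Ee^{sw},\qquad\bar\Lambda(s)=\log\mathbb Ee^{s|w|}.$$
The probability $\mathbb P_*$ is conditional on $\theta_0$ and all the data. The probability $\mathbb P_N$ is conditional on $\theta_0,y_1,\dots,y_N$.

The set $\Theta^{opt}$ consists of the critical points near which $F$ is $C^2$ with positive definite Hessian. For $\theta'\in\Theta^{opt}$ we fix an open ball $B'=B(\theta',r)$ with $\nabla^2F\succeq\mu I$ on its closure, for some $\mu>0$.

### 1.2 Outline of the Paper

Section 2 defines the barriers. Section 3 gives the exponential rates, and Section 4 compares weight distributions. Section 5 contains examples and Section 6 discusses limitations. Proofs are in the Appendix.

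## 2 Preliminaries and Background

Restart (1) or (2) from a point $x$ at time $N$, and define
$$Q_N(x,\theta')=\mathbb P(\lim\theta_n=\theta'\mid\theta_N=x),\qquad Q_N^*(x,\theta')=\mathbb P_*(\lim\theta^*_n=\theta'\mid\theta^*_N=x).$$
The first quantity depends on the unknown law of the data. The second is a function of the observed stream.

A *Hamiltonian* is a function $H(x,p)$, convex in $p$, with $H(x,0)=0$ and $\nabla_pH(x,0)=-\nabla F(x)$. It determines
$$Z(x)=\{p:H(x,p)\le0\},\qquad\sigma(x,v)=\sup_{p\in Z(x)}\langle p,v\rangle,\qquad V(x,z)=\inf_\phi\int\sigma(\phi,\dot\phi)\,dt.\tag{3}$$
The infimum is over Lipschitz paths from $x$ to $z$. We call $V$ the *barrier*. It is the Freidlin–Wentzell quasi-potential in its geometric form (Heymann and Vanden-Eijnden, 2008).

The barrier is nonnegative and satisfies the triangle inequality. Gradient flow costs nothing, because $-\langle p,\nabla F(x)\rangle\le H(x,p)\le0$ on $Z(x)$. If a $C^1$ function $\psi$ has $\nabla\psi\in Z$ along a path, the path costs at least the increase of $\psi$.

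The Hamiltonians of SGD and of the bootstrap are
$$H(x,p)=\log\mathbb Ee^{-\langle p,g(x;y)\rangle},\qquad H_W(x,p)=\mathbb E\,\Lambda(-\langle p,g(x;y)\rangle).\tag{4}$$
We write $Z,V$ and $Z_W,V_W$ for the corresponding objects in (3). In $H_W$ the expectation over $y$ stands outside the logarithm. This reflects the fact that only the weights can behave atypically once the data are fixed.

## 3 Conditional Escape Probabilities

### 3.1 Conditions and Setups

**(EC1)** There is $\rho\in(0,1]$ such that, for each closed ball $K$, the supremum norm and the $\rho$-Hölder constant of $g(\cdot;y)$ on $K$ are at most $G_K(y)$, where $\mathbb Ee^{sG_K(y)}<\infty$ for all $s$.

**(EC2)** For all $x$ and all $p\ne0$, $\mathbb P(\langle p,g(x;y)\rangle<0)>0$.

**Remark:** *Condition (EC2) lets the data push the iterate in any direction, so barriers are finite. It holds whenever the gradient contains an independent nondegenerate Gaussian term.*

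**(EC3)** Each bounded set contains finitely many critical points of $F$.

**(EC4)** $V(x,z)\to\infty$ as $\|z\|\to\infty$.

**Remark:** *Suppose that $F\to\infty$ at infinity and the noise is uniformly sub-Gaussian. Then $H(x,p)\le-\langle p,\nabla F(x)\rangle+c\|p\|^2$, so $\nabla F/c\in Z$ and (EC4) holds.*

**Definition 1.** The law $W$ is *regular* if $\bar\Lambda$ is finite everywhere and the support of $W$ is not contained in a compact subinterval of $(0,\infty)$.

**(EC5)** The law $W$ is regular, $\bar\Lambda(sG_K(y))$ has finite moments of all orders for all $s>0$ and $K$, and $V_W(x,z)\to\infty$ as $\|z\|\to\infty$.

**Remark:** *Poisson weights, Gaussian weights and uniform weights on $[1-\sqrt3,1+\sqrt3]$ are regular. For each of them, the moment requirement follows from (EC1). Laws that are not regular are treated in Theorem 2(b).*

### 3.2 Exponential Rates

**Theorem 1.** *Suppose that (EC1)–(EC4) hold, and let $\theta'\in\Theta^{opt}$.*

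*(a) Locally uniformly in $x$,* $\;\gamma_N\log Q_N(x,\theta')\to-V(x,\theta')$.

*(b) If (EC5) also holds, then for almost every data stream, locally uniformly in $x$,*
$$\gamma_N\log Q^*_N(x,\theta')\to-V_W(x,\theta').$$

*Both statements remain true if convergence to $\theta'$ is replaced by the event that the iterate lies in $B'$ at time $2N$.*

The difficulty in (b) is that a replicate has unlimited time to exploit favorable stretches of the fixed stream. Its escape may also pass through other minima and saddle points.

For the upper bound, we construct a smooth approximation $\psi$ of $V_W(x,\cdot)$ with $H_W(\cdot,\nabla\psi)<0$ away from the critical points. The strict inequality absorbs the fluctuations of the data on all late blocks of observations at once. This gives an exponential supermartingale between consecutive critical levels. For the lower bound, we tilt the weights so that the replicate follows a chosen path.

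## 4 Choice of the Multiplier Distribution

For Poisson(1) weights, $\Lambda(s)=e^s-1$, and (4) gives
$$H_W=e^H-1.\tag{5}$$
The two Hamiltonians differ, but they have the same sign everywhere. By (3), only the sign matters.

**Theorem 2.** *(a) Suppose that (EC1)–(EC4) hold and the weights are Poisson(1). For almost every data stream, every $\theta'\in\Theta^{opt}$ and every compact $K$,*
$$\sup_{x\in K}\gamma_N\big|\log Q_N^*(x,\theta')-\log Q_N(x,\theta')\big|\to0.$$

*(b) Let $1/2<\alpha<1$, and let $W$ be any other law with mean one and finite variance. There is a one-dimensional problem with smooth bounded gradients, satisfying (EC1)–(EC4), with minima $\theta\ne\theta'$ for which $\log Q_N^*(\theta,\theta')/\log Q_N(\theta,\theta')$ does not converge to one in probability.*

We now apply this to the replicates of Zhong et al., which run from time zero. Let $r_N\to0$, and let $\mathcal A_N=\{\|\theta^*_N-\theta_N\|\le r_N\}$ be the event that a replicate is accepted at time $N$.

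**Corollary 1.** *Under the conditions of Theorem 2(a), let $\theta^{opt}\in\Theta^{opt}$. The following hold almost surely on $\{\lim\theta_n=\theta^{opt}\}$.*

*(a) $\mathbb P_*(\mathcal A_N)>0$ for all $N$, and $\mathbb P_*(\lim\theta_n^*=\theta^{opt})>0$.*

*(b) For every nonempty $\mathcal M\subset\Theta^{opt}\setminus\{\theta^{opt}\}$,*
$$\frac{\log\mathbb P_*(\lim\theta^*_n\in\mathcal M\mid\mathcal A_N)}{\log\mathbb P_N(\lim\theta_n\in\mathcal M)}\to1.$$

*(c) Let $\theta'\in\Theta^{opt}$, $\delta>0$ and*
$$\Gamma=\{z:V(\theta^{opt},z)+V(z,\theta')=V(\theta^{opt},\theta')\}.$$
*Given that it converges to $\theta'$, the path after time $N$ stays within $\delta$ of $\Gamma$ with probability tending to one. This holds both for SGD under $\mathbb P_N$ and for a replicate under $\mathbb P_*(\cdot\mid\mathcal A_N)$.*

Part (a) supplies the two positivity conditions assumed in Corollary 1 of Zhong et al. Part (b) answers our question. With a small fixed radius $r_0$ in place of $r_N$, the limit points of the ratio lie within $O(r_0)$ of one.

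To measure the error of other weights, put
$$\Lambda_k(s)=(e^{ks}-1)/k,\qquad k>0.$$
This is the cumulant generating function of $k\cdot\mathrm{Poisson}(1/k)$, which has mean one and variance $k$.

**Theorem 3.** *Let $W$ be regular and $k>0$. Consider all problems satisfying (EC1)–(EC5).*

*(a) $V_W\ge V/k$ in every problem if and only if $\Lambda\le\Lambda_k$ on $\mathbb R$.*

*(b) $V_W\le V/k$ in every problem if and only if $\Lambda\ge\Lambda_k$ on $\mathbb R$.*

*When the condition on $\Lambda$ fails, the inequality fails between two minima of a one-dimensional problem.*

**Remark:** *If $W$ is bounded, then $\Lambda$ grows at most linearly and the condition in (b) fails for every $k$. The bootstrap can then overstate the barrier by any factor. If $\mathbb P(w<0)>0$, then $\Lambda(s)\to\infty$ as $s\to-\infty$ and the condition in (a) fails for every $k$. The bootstrap can then understate the barrier by any factor. The uniform weights used by Zhong et al. have both properties.*

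**Corollary 2.** *Let $W$ be regular, with variance one, and not Poisson(1). There is a problem with minima $\theta_-<\theta<\theta_+$ in which, almost surely, one of the ratios*
$$\frac{Q_N(\theta,\theta_+)}{Q_N(\theta,\theta_-)},\qquad\frac{Q^*_N(\theta,\theta_+)}{Q^*_N(\theta,\theta_-)}$$
*tends to zero and the other tends to infinity.*

Theorem 3 also shows that $k\cdot\mathrm{Poisson}(1/k)$ weights divide every barrier by exactly $k$, which makes escapes easier to observe. Start $\lceil e^{b/\gamma_N}\rceil$ such replicates from $\theta_N$, where $b>V(\theta^{opt},\theta')/k$. Let $\hat Q_N$ be the fraction that lie in $B'$ at time $2N$. Given the data, their number is binomial, and by Theorem 1 its mean grows exponentially in $1/\gamma_N$. Chebyshev's inequality and the Borel–Cantelli lemma give
$$-k\gamma_N\log\hat Q_N\to V(\theta^{opt},\theta')\qquad\text{almost surely on }\{\lim\theta_n=\theta^{opt}\}.$$

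## 5 Examples

### 5.1 Example 1: Two-Point Noise on the Line

Let $y\in\{1,2\}$ have positive probabilities $\pi_1,\pi_2$, and let
$$g(x;1)=F'(x)+\pi_2\nu(x),\qquad g(x;2)=F'(x)-\pi_1\nu(x).$$
Here $F'$ and $\nu$ are smooth and constant near each of $\pm\infty$. The zeros of $F'$ are simple, and $F'(-\infty)<0<F'(\infty)$. The amplitude $\nu$ is large enough that $g(x;1)>0>g(x;2)$ everywhere.

In one dimension, (3) gives
$$V(x,z)=\int_x^z\max Z(t)\,dt\qquad(x<z),$$
with the mirror formula for $z<x$, and likewise for $V_W$. Both barriers grow linearly at infinity. Thus (EC1)–(EC4) hold, and (EC5) holds for every regular $W$.

A *plateau* is an interval on which $(g(\cdot;1),g(\cdot;2))$ equals a constant $(a,-b)$, with $a,b>0$. If $\pi_1a>\pi_2b$, we can place a plateau on the uphill slope between two minima $\theta<\theta'$. Stretching it to length $L$ gives
$$V(\theta,\theta')=Lp+O(1),\qquad V_W(\theta,\theta')=Lp_W+O(1),\tag{6}$$
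where $p$ and $p_W$ are the unique positive solutions of
$$\pi_1e^{-ap}+\pi_2e^{bp}=1,\qquad\pi_1\Lambda(-ap_W)+\pi_2\Lambda(bp_W)=0.$$

This example also shows why Theorem 2(a) needs a free time of escape. For small $\tau$, SGD cannot cross the plateau in $\tau/\gamma_N$ steps, since its gradients are bounded. A Poisson replicate does so with probability at least $e^{-O(1/\gamma_N)}$. It only needs weight zero when $y_n=1$ and a large fixed weight when $y_n=2$.

### 5.2 Example 2: Gaussian Mixture Model

We take the mixture example of Zhong et al. with unit variance. Here $y$ follows an equal mixture of $N(\pm\theta^{opt},I_d)$, and an observation is $z=(y,\xi)$ with independent $\xi\sim N(0,\sigma_\xi^2I_d)$, $\sigma_\xi>0$. The gradient is
$$g(x;z)=x-y\tanh\langle y,x\rangle+\xi.$$
Like them, we assume that the Hessian at $\pm\theta^{opt}$ is positive definite. Write $Q_N$ and $Q_N^*$ for the probabilities of moving from $\theta^{opt}$ to $-\theta^{opt}$.

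**Proposition 1.** *Let $1/2<\alpha<1$. Then $\gamma_N\log Q_N\to-v$ for some $v\in(0,\infty)$, and:*

*(a) with Poisson(1) weights, $\gamma_N\log Q_N^*\to-v$ almost surely;*

*(b) with standard exponential weights, $\gamma_N\log Q_N^*\to0$ in probability;*

*(c) with Poisson(1) weights, $\gamma_N\log\mathbb EQ_N^*\to0$.*

Parts (a) and (c) show that Theorem 2 cannot be proved by treating $w\nabla f$ as one more unbiased gradient. The mean of $Q_N^*$ is dominated by very rare data streams.

## 6 Discussion

The replicates removed by the nonconvex online bootstrap carry an estimate of the risk that SGD has not yet settled. That estimate has the right exponent in every problem only for Poisson weights. These weights also meet the moment requirements of Zhong et al., so the weak convergence theory for the accepted replicates is unchanged.

Our results have three limitations. They identify exponents, and we do not claim that $Q_N^*/Q_N\to1$. Observing escapes directly takes a number of replicates that is exponential in $1/\gamma_N$, although scaled Poisson weights make the constant in the exponent arbitrarily small. Finally, (EC1) and (EC2) exclude heavy-tailed gradients and regions that the data cannot push the iterate through.

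# Appendix

## A Results Supporting Theorem 1

### A.1 A General Recursion

We treat both parts of the theorem together. Let $U_1,U_2,\dots$ be independent random vector fields, not necessarily identically distributed. Put
$$X_n=X_{n-1}+\gamma_nU_n(X_{n-1}),\qquad h_n(x,p)=\log Ee^{\langle p,U_n(x)\rangle},$$
and write $P^{N,x}$ when $X_N=x$.

Let $m_n=\lceil n^{\alpha/2}\rceil$. The *block at $n$* is $\{n+1,\dots,n+m_n\}$, and $\mathrm{Av}_n$ denotes the average over $j$ in that block. Consecutive blocks start at $n_0=N$ and $n_{l+1}=n_l+m_{n_l}$. We assume (EC3) and the following.

**A1.** For each closed ball $K$ there are $R_n\ge1$ bounding the supremum norm and $\rho$-Hölder constant of $U_n$ on $K$. The pairs $(U_n,R_n)$ are independent, and $c_K(s):=\sup_n\mathrm{Av}_n\log Ee^{sR_j}<\infty$ for all $s>0$.

**A2.** The averages $\bar h_n=\mathrm{Av}_nh_j$ converge locally uniformly to a continuous Hamiltonian $H$. Its second derivative in $p$ exists and is locally bounded.

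**A3.** $H(x,p)\to\infty$ as $\|p\|\to\infty$, locally uniformly in $x$. Its barrier satisfies $V(x,z)\to\infty$ as $\|z\|\to\infty$.

**A4.** Almost surely, every solution of the recursion that eventually stays in $B'$ converges to $\theta'$, whatever its starting time and point.

In Sections A.1 and A.3, the symbols $H,Z,\sigma,V$ refer to this general Hamiltonian. The sets $Z(x)$ are locally bounded and have closed graph. Hence $\sigma$ is upper semicontinuous and $V$ is finite and locally Lipschitz. By A2, each ball has a constant $\kappa>0$ such that, on that ball,
$$H(x,\kappa\nabla F(x))\le-\tfrac\kappa2\|\nabla F(x)\|^2.\tag{7}$$

We will often freeze the argument of $U_j$. Suppose that $X_n=x$, $\bar B(x,1)\subset K$, $\gamma_n\ge1/n$, and $\Delta:=\gamma_n\sum_{j=n+1}^{n+m}R_j\le1$. Then
$$\max_{n\le j\le n+m}\|X_j-x\|\le\Delta,\qquad\Big\|X_{n+m}-x-\gamma_n\sum_{j=n+1}^{n+m}U_j(x)\Big\|\le2\Delta^{1+\rho}.\tag{8}$$
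The first bound follows by induction. For the second, replacing $X_{j-1}$ by $x$ costs at most $\Delta^{1+\rho}$. Replacing $\gamma_j$ by $\gamma_n$ costs at most $(m/n)\Delta\le\Delta^2$.

**Proposition 2.** *Let $x_N\to x_0$, and let the events $E_N$ satisfy*
$$\{X_n\to\theta',\ X_n\in B'\text{ for all }n\ge2N\}\subset E_N\subset\{X\text{ visits }\bar B'\}.$$
*Then $\gamma_N\log P^{N,x_N}(E_N)\to-V(x_0,\theta')$.*

*Proof.* Gradient flow from any $z\in\bar B'$ tends to $\theta'$, so $V(z,\theta')=0$. Hence $\inf_{z\in\bar B'}V(x_0,z)=V(x_0,\theta')$, and Lemma 1 below gives the upper bound.

By (7), every path from $\theta'$ to the complement of $B'$ costs at least $\kappa\mu r^2/2>0$. Consequently there is $\delta>0$ such that
$$P^{n,x}(X\text{ leaves }B')\le1/2\qquad\text{for all large }n\text{ and all }x\in B(\theta',\delta).$$
Otherwise a sequence of starting points tending to $\theta'$ would contradict Lemma 1.

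By Lemma 2, $X$ reaches $B(\theta',\delta)$ by time $2N$ with probability at least $\exp\{-(V(x_0,\theta')+o(1))/\gamma_N\}$. The strong Markov property and A4 give the lower bound. ∎

The proof also shows that the barrier between two distinct minima is positive.

### A.2 Proof of Theorem 1

For (a), take $U_n=-g(\cdot;y_n)$ under $\mathbb P$. For (b), take $U_n=-w_ng(\cdot;y_n)$ under $\mathbb P_*$. We verify A1–A4. In case (b) we do so outside one null set of data streams, which does not depend on the starting point.

*A1 and A2.* In case (a) the fields are i.i.d., and both conditions follow from (EC1) with $R_n=1+G_K(y_n)$. In case (b), take $R_n=1+|w_n|G_K(y_n)$. Then
$$\log\mathbb E_*e^{sR_j}=s+\bar\Lambda(sG_K(y_j)),\qquad h_j(x,p)=\Lambda(-\langle p,g(x;y_j)\rangle).$$
Since $|\Lambda(s)|\le\bar\Lambda(|s|)$, condition (EC5) lets us apply Lemma 3 to both expressions, for integer $s$ and balls of integer radius. This gives A1 and $\bar h_n\to H_W$.

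To check smoothness, let $E_s$ denote expectation under $W$ tilted by $e^{sw}$. Then $E_se^{|w|}\le e^{2\bar\Lambda(|s|+1)}$. The function $(\log t)^2$ is concave on $[e,\infty)$, so Jensen's inequality gives
$$\Lambda'(s)^2+\Lambda''(s)=E_sw^2\le\big(1+2\bar\Lambda(|s|+1)\big)^2.$$
By (EC5) we may therefore differentiate $H_W$ twice under the expectation, with locally bounded derivatives. Since $\Lambda'(0)=1$, we get $\nabla_pH_W(x,0)=-\nabla F(x)$.

*A3.* The growth of the barriers is assumed. For the growth of the Hamiltonians, convexity and compactness reduce the task to showing that each becomes positive on every ray $\{te:t>0\}$, at every $x$.

Put $T=-\langle e,g(x;y)\rangle$. By (EC2), $\mathbb P(T>0)>0$, so $H(x,te)\to\infty$. Let $\underline w$ and $\overline w$ be the endpoints of the support of $W$. As $t\to\infty$,
$$T\le\Lambda(tT)/t\ \uparrow\ \overline w\,T_+-\underline w\,T_-.$$
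Regularity gives $\overline w=\infty$ or $\underline w\le0$. In either case the limit has positive expectation, and monotone convergence gives $H_W(x,te)>0$ for large $t$.

*A4.* Under the joint law of data and weights, the $U_j$ are i.i.d. and $R_j$ has all moments. By Lemma 3, almost surely $\mathrm{Av}_nU_j\to-\nabla F$ locally uniformly and $\mathrm{Av}_nR_j$ is bounded. Put $\tau_l=\gamma_{n_l}m_{n_l}$. By (8), every solution that stays in $B'$ satisfies
$$\|X_{n_{l+1}}-\theta'\|\le(1-\mu\tau_l)\|X_{n_l}-\theta'\|+o(\tau_l),$$
and moves by $O(\tau_l)$ within the block. Since $\tau_l\to0$ and $\sum\tau_l=\infty$, it converges to $\theta'$. Fubini's theorem transfers this to $\mathbb P_*$ for almost every stream.

Proposition 2 now applies to every convergent sequence $x_N$. The barriers are continuous, so the convergence is locally uniform. ∎

### A.3 Related Lemmas

**Lemma 1.** *Let $A$ be closed and nonempty, let $x_N\to x_0$, and put $v_0=\inf_{z\in A}V(x_0,z)$. Then*
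$$\limsup\gamma_N\log P^{N,x_N}(X\text{ visits }A)\le-v_0.$$

*Proof.* Assume $v_0>0$ and fix $0<\varepsilon<v_0/7$. Put $u=V(x_0,\cdot)$. Choose a closed ball $K$ centered at $x_0$ with $u\ge v_0$ outside it. Let $K'$ be the concentric ball with radius larger by one, and use the $R_j$ of $K'$.

*Step 1: a test function.* This step uses the construction of strict subsolutions from weak KAM theory (Fathi and Siconolfi, 2005).

We have $u(x+tv)-u(x)\le\int_0^t\sigma(x+sv,v)\,ds$. Wherever $u$ is differentiable, upper semicontinuity gives $\langle\nabla u(x),v\rangle\le\sigma(x,v)$ for all $v$. Hence $\nabla u(x)\in Z(x)$ almost everywhere.

Take $\kappa$ from (7) for $K'$. Let $u_1=(1-\lambda)u+\lambda\kappa F$, with $\lambda\in(0,1)$ so small that $|u_1-u|\le\varepsilon$ on $K'$. By convexity,
$$H(x,\nabla u_1(x))\le-\tfrac{\lambda\kappa}2\|\nabla F(x)\|^2\qquad\text{almost everywhere on }K'.\tag{9}$$

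By (EC3), $u_1$ takes finitely many values at the critical points of $F$ in $K'$. Choose
$$3\varepsilon<a_1<b_1<\dots<a_J<b_J<v_0-3\varepsilon$$
so that the intervals $[a_i,b_i]$ avoid these values and have total length at least $v_0-7\varepsilon$. Let $\psi$ be a mollification of $u_1$, and put
$$S=\{x\in K:\psi(x)\in\textstyle\bigcup_i[a_i,b_i]\}.$$
For all small mollification scales, $|\psi-u|\le2\varepsilon$ on $K'$, and $S$ stays a fixed distance from the critical points. Jensen's inequality, (9) and the local uniform continuity of $H$ then let us fix a scale with
$$H(x,\nabla\psi(x))<0\qquad\text{on the compact set }S.\tag{10}$$

*Step 2: one block.* Put $L=\sup_{K'}(2\|\nabla\psi\|+\|\nabla^2\psi\|)$. Fix a small $\zeta\in(0,1)$ with $t:=L\zeta^\rho<1$. Call a block *small* if its value of $\Delta$ is at most $\zeta$.

If $X_n=x\in S$ and the block at $n$ is small, then (8) and Taylor's formula give
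$$\frac{\psi(X_{n+m_n})-\psi(x)}{\gamma_n}\le\sum_j\langle\nabla\psi(x),U_j(x)\rangle+t\sum_jR_j,$$
with sums over the block. By Hölder's inequality, the exponential of the right side has expectation at most
$$\exp\Big\{m_n\Big[(1-t)\,\bar h_n\Big(x,\frac{\nabla\psi(x)}{1-t}\Big)+t\,c_{K'}(1)\Big]\Big\}.$$
By (10) and A2, this is at most one for small $\zeta$ and large $n$, uniformly on $S$. Jensen's inequality then gives, for every $\gamma\ge\gamma_n$ and $x\in S$,
$$E^{n,x}\big[e^{(\psi(X_{n+m_n})-\psi(x))/\gamma};\ \text{the block is small}\big]\le1.\tag{11}$$

*Step 3: the whole path.* For every $b>0$,
$$\gamma_N\log\sum_{n\ge N}e^{-b/\gamma_n}\to-b.\tag{12}$$
The probability that some block is not small is at most $\sum_{n\ge N}\exp\{c_{K'}(s)m_n-s\zeta/\gamma_n\}$. Here $\gamma_nm_n\to0$ and $s$ is arbitrary, so this probability is $o(e^{-b/\gamma_N})$ for every $b$.

Write $Y_l=X_{n_l}$ and $d_i=b_i-a_i-L\zeta$. Take $\zeta$ small enough that all $d_i>0$ and $L\zeta\le\varepsilon$. An *$i$-climb* is a run of small blocks $l,\dots,l'-1$, each starting in $S$, with $\psi(Y_{l'})-\psi(Y_l)\ge d_i$.

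Fix $l$. Consider $\exp\{(\psi(Y_{l'})-\psi(Y_l))/\gamma_{n_l}\}$ for $l'\ge l$, set to zero after any block that is not small or does not start in $S$. By (11) this is a supermartingale. Thus, given the past, an $i$-climb begins at $l$ with probability at most $e^{-d_i/\gamma_{n_l}}$.

Suppose that all blocks are small and $X$ visits $A$. Follow $Y_l$ up to the start of the block in which $X$ first enters $A\cup K^c$. These points lie in $K$. For large $N$, the sequence $\psi(Y_l)$ starts below $a_1$, ends above $b_J$, and has increments at most $L\zeta$.

For each $i$, let $l'$ be the first index with $\psi(Y_{l'})\ge b_i$. Let $l-1$ be the last earlier index with $\psi(Y_{l-1})<a_i$. The blocks $l,\dots,l'-1$ form an $i$-climb. These $J$ climbs are disjoint and occur in order.

Set $T_0=0$, and let $T_i$ be the earliest completion of an $i$-climb that begins at or after $T_{i-1}$. These are stopping times, and we have shown that $T_J<\infty$. Conditioning successively and summing over the starting block of each climb gives
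$$P^{N,x_N}(T_J<\infty)\le\prod_{i=1}^J\sum_{n\ge N}e^{-d_i/\gamma_n}.$$
By (12), the upper limit in the lemma is at most $-(v_0-7\varepsilon-JL\zeta)$. Let $\zeta\to0$ and then $\varepsilon\to0$. ∎

**Lemma 2.** *Let $x_N\to x_0$, $z\in\mathbb R^d$ and $\delta>0$. Then*
$$\liminf\gamma_N\log P^{N,x_N}(X\text{ visits }B(z,\delta)\text{ by time }2N)\ge-V(x_0,z).$$

*Proof.* Assume $z\ne x_0$. Let $\phi:[0,\ell]\to\mathbb R^d$ be a path from $x_0$ to $z$, parametrized by arc length. Let $K$ be a closed ball containing its 2-neighborhood.

Fix $\varepsilon\in(0,1)$, and let $\sigma_\varepsilon(x,\cdot)$ be the support function of $Z_\varepsilon(x)=\{p:H(x,p)\le\varepsilon\}$. By A3, the sets $Z_2(x)$ with $x\in K$ lie in a ball $\bar B(0,M)$. Let $h>0$ be small. The constants $c_1,c_2$ below do not depend on $h$.

*Step 1: a short move.* Let $x$ be within distance $h$ of the path, and let $0<\|v\|\le2h$. Choose $p$ maximizing $\langle p,v\rangle$ over $Z_\varepsilon(x)$. The Lagrange condition gives $H(x,p)=\varepsilon$ and $v=\tau\nabla_pH(x,p)$ for some $\tau>0$. Convexity gives $\langle p,\nabla_pH(x,p)\rangle\ge\varepsilon$, so $\tau\le2Mh/\varepsilon$.

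Put $m=\lceil\tau/\gamma_n\rceil$, and let sums run over $n<j\le n+m$. Split this range into blocks. Since $|h_j(x,q)|\le\log Ee^{\|q\|R_j}$, an incomplete last block is negligible. So A1 and A2 give
$$\gamma_n\sum h_j(x,q)=\tau H(x,q)+o(1),\qquad\gamma_n\sum\log Ee^{sR_j}\le c_K(s)\tau+o(1),\tag{13}$$
uniformly in $x$, $v$ and bounded $q$.

Put $\Sigma=\gamma_n\sum U_j(x)$, and define
$$\frac{d\tilde P}{dP}=\exp\Big\{\frac{\langle p,\Sigma\rangle}{\gamma_n}-\sum h_j(x,p)\Big\}.$$
For $\|q\|\le1$, (13) gives
$$\gamma_n\log\tilde Ee^{\langle q,\Sigma\rangle/\gamma_n}=\tau[H(x,p+q)-H(x,p)]+o(1)=\langle q,v\rangle+O(\|q\|^2)+o(1).$$
By Chernoff's bound, $\Sigma-v\to0$ in $\tilde P$-probability, uniformly. Also $\tilde ER_j\le\log\tilde Ee^{R_j}\le2\log Ee^{(1+M)R_j}$, so $\tilde E\Delta\le c_1h$ for large $n$.

Hence the event $\{\|\Sigma-v\|\le h^{1+\rho},\ \Delta\le4c_1h\}$ has $\tilde P$-probability at least $1/2$. On it, (8) gives $\|X_{n+m}-x-v\|\le c_2h^{1+\rho}$. Undoing the change of measure and using $\tau H(x,p)\ge0$, we obtain
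$$P^{n,x}\big(\|X_{n+m}-x-v\|\le c_2h^{1+\rho}\big)\ge\tfrac12\exp\Big\{-\frac{\sigma_\varepsilon(x,v)+Mh^{1+\rho}+o(1)}{\gamma_n}\Big\}.\tag{14}$$
For $v=0$ this holds with $m=0$.

*Step 2: chaining.* Choose $h$ with $\ell/h$ an integer and $c_2h^{1+\rho}<\min(h,\delta)$. By uniform continuity, we may also require $Z_\varepsilon(x)\subset Z_{2\varepsilon}(x')$ whenever $x,x'\in K$ and $\|x-x'\|\le2h$.

Put $z_i=\phi(ih)$. From a point $x$ within $c_2h^{1+\rho}$ of $z_i$, apply (14) with $v=z_{i+1}-x$. Support functions are sublinear, so
$$\sigma_\varepsilon(x,v)\le Mc_2h^{1+\rho}+\int_{ih}^{(i+1)h}\sigma_{2\varepsilon}(\phi,\dot\phi)\,dt.$$
The $\ell/h$ moves take $O(1/\gamma_N)=o(N)$ steps in total, so $\gamma_n/\gamma_N\to1$ throughout. Apply the strong Markov property at the successive hitting times of the balls around the $z_i$. The lower limit in the lemma is then at least
$$-\int_0^\ell\sigma_{2\varepsilon}(\phi,\dot\phi)\,dt-M(1+c_2)\ell h^\rho.$$
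Let $h\to0$. Then let $\varepsilon\to0$, noting that $\sigma_{2\varepsilon}\downarrow\sigma$ by compactness. Finally, optimize over $\phi$. ∎

## B Results Supporting Theorems 2 and 3

### B.1 Proof of Theorem 2

(a) By (5), $Z_W=Z$ and $V_W=V$. Thus (EC5) follows from (EC1) and (EC4), and Theorem 1 applies.

(b) We use the problems of Section 5.1 and distinguish three cases.

*Case 1: $W$ is regular.* Since $\Lambda\ne\Lambda_1$, Theorem 3 gives a problem with $V_W(\theta,\theta')\ne V(\theta,\theta')$. Theorem 1 finishes the proof.

*Case 2: $0<\underline w\le w\le\overline w<\infty$.* Take a plateau with $\underline w\pi_1a>\overline w\pi_2b$. Within the block at $n$, a replicate moves by $O(\gamma_nm_n)=o(1)$. If it starts the block in the middle third of the plateau, Lemma 3 shows that its displacement is at most
$$\gamma_nm_n\big(\overline w\pi_2b-\underline w\pi_1a+o(1)\big)<0,$$
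whatever the weights. So it cannot cross the plateau. Almost surely $Q_N^*(\theta,\theta')=0$ for large $N$, whereas $V(\theta,\theta')<\infty$.

*Case 3: $\mathbb Ee^{s|w|}=\infty$ for some $s>0$.* There is a sign $\varsigma$ such that $\mathbb P(\varsigma w\in[t,t+1))\ge e^{-2st}$ for infinitely many positive integers $t$.

Take a problem with a plateau, so that $V(\theta,\theta')\ge Lp>0$. Choose $i\in\{1,2\}$ with $g(\theta;i)=-\varsigma M$ and $M>0$. Increasing $\nu$ near $\theta$ makes $M$ as large as we wish without changing the plateau. We arrange that $2s(\theta'-\theta)/M<Lp/2$.

For each such $t$, choose $N$ so that $\gamma_{N+1}tM\to\theta'-\theta$ as $t\to\infty$. If $y_{N+1}=i$ and $\varsigma w_{N+1}\in[t,t+1)$, the replicate jumps from $\theta$ to within $o(1)$ of $\theta'$. By Lemma 4 and Markov's inequality, its conditional probability of then converging to $\theta'$ is at least $1/2$, except on data of probability $o(1)$.

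Along this subsequence, therefore,
$$-\gamma_N\log Q_N^*(\theta,\theta')\le2s(\theta'-\theta)/M+o(1)<V(\theta,\theta')/2$$
with probability at least $\pi_i-o(1)$. ∎

### B.2 Proof of Corollary 1

(a) With conditional probability $e^{-N}$, the first $N$ weights all equal one, and then $\theta_N^*=\theta_N$. Hence $\mathbb P_*(\mathcal A_N)>0$ and
$$\mathbb P_*(\lim\theta_n^*=\theta^{opt})\ge e^{-N}Q_N^*(\theta_N,\theta^{opt}).$$
The right side is positive for large $N$, by Theorem 1.

(b) We have $\mathbb P_N(\lim\theta_n=\theta')=Q_N(\theta_N,\theta')$. The corresponding bootstrap probability given $\mathcal A_N$ is an average of $Q_N^*(x,\theta')$ over $\|x-\theta_N\|\le r_N$. By local uniformity, both have exponent $V(\theta^{opt},\theta')$.

A large ball contains finitely many minima, by (EC3). Leaving it has an arbitrarily large exponent, by Lemma 1 and (EC4). So both probabilities in (b) have exponent $\min_{\theta'\in\mathcal M}V(\theta^{opt},\theta')\in(0,\infty)$. For a fixed radius $r_0$, the local Lipschitz property of $V$ gives an error of $O(r_0)$.

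(c) Let $A=\{z:\operatorname{dist}(z,\Gamma)\ge\delta\}$. By continuity and (EC4), there is $c>0$ with
$$V(\theta^{opt},z)+V(z,\theta')\ge V(\theta^{opt},\theta')+c\qquad\text{on }A.$$
As in (b), we may ignore paths that leave a large ball. Cover the rest of $A$ by finitely many compact subsets $A_i$ on which both barriers on the left vary by at most $c/4$.

The probability of visiting $A_i$ and converging to $\theta'$ is at most the probability of visiting $A_i$, multiplied by $\sup_{n\ge N,z\in A_i}Q_n(z,\theta')$. For a replicate, use $Q_n^*$ instead. By Lemma 1 and Theorem 1, the product has exponent at least $V(\theta^{opt},\theta')+c/2$. It is negligible compared with the probability of converging to $\theta'$. ∎

### B.3 Proof of Theorem 3

If $\Lambda\le\Lambda_k$, then $H_W(x,p)\le(e^{H(x,kp)}-1)/k$. Hence $Z_W\supset Z/k$ and $V_W\ge V/k$. Reversing the inequalities gives sufficiency in (b).

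For necessity, fix $a,b>0$, and in Section 5.1 take
$$\pi_1=\frac{e^b-1}{e^b-e^{-a}},\qquad\pi_2=\frac{1-e^{-a}}{e^b-e^{-a}}.$$
Then $\pi_1e^{-a}+\pi_2e^b=1$. So $p=1$, and $\pi_1a>\pi_2b$ by Jensen's inequality.

Suppose that $V_W(\theta,\theta')\ge V(\theta,\theta')/k$ for every plateau length. By (6), $p_W\ge1/k$. Since $Z_W=[0,p_W]$ on the plateau,
$$(e^b-1)\Lambda(-a/k)+(1-e^{-a})\Lambda(b/k)\le0.\tag{15}$$
Suppose this holds for all $a,b>0$, and recall that $\Lambda'(0)=1$. Dividing by $a$ and letting $a\to0$ gives $\Lambda(b/k)\le(e^b-1)/k$. Dividing by $b$ and letting $b\to0$ gives $\Lambda(-a/k)\le(e^{-a}-1)/k$. Thus $\Lambda\le\Lambda_k$.

In (b) we obtain $p_W\le1/k$, which reverses (15) and both of its consequences. ∎

### B.4 Proof of Corollary 2

By Section B.3 with $k=1$, some plateau has $p=1$ and $p_W\ne1$. Place it to the right of $\theta$, with length $L_+$.

To the left of $\theta$, place a plateau of length $L_-$ with the same $\pi_1,\pi_2$, with $\nu=1$ and $F'=-\eta$ for small $\eta>0$. Since $W$ has variance one, on that plateau
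$$H=\eta p+\tfrac12\pi_1\pi_2p^2+O(|p|^3),\qquad H_W=\eta p+\tfrac12(\pi_1\pi_2+\eta^2)p^2+O(|p|^3).$$
Their nonzero roots $-q$ and $-q_W$ satisfy $q_W/q\to1$ as $\eta\to0$. Fix $\eta$ with $q\ne q_W/p_W$. Put $L_+=\lambda L_-$, with $\lambda$ strictly between these two numbers. Then
$$V(\theta,\theta_+)-V(\theta,\theta_-)=L_-(\lambda-q)+O(1),$$
$$V_W(\theta,\theta_+)-V_W(\theta,\theta_-)=L_-(\lambda p_W-q_W)+O(1).$$
For large $L_-$ these have opposite signs, and Theorem 1 applies. ∎

## C Auxiliary Technical Lemmas

**Lemma 3.** *Let $T_j$ be i.i.d. random continuous functions on a compact subset of a Euclidean space. If $\sup|T_1|$ has all moments, then $\mathrm{Av}_nT_j\to\mathbb ET_1$ uniformly, almost surely.*

*Proof.* For a scalar variable with all moments, the centered block average has $2q$-th moment $O(m_n^{-q})$. This is summable in $n$ for large $q$, so the Borel–Cantelli lemma gives convergence. Apply this to the values of $T_j$ on a finite $\delta$-net and to its modulus of continuity at scale $\delta$. The mean of that modulus tends to zero with $\delta$, by dominated convergence. ∎

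**Lemma 4.** *Assume (EC1) and $\alpha>1/2$, and restart (2) from $x\in B'$ at time $n$. Under the joint law of the later data and weights, for a constant $c$,*
$$\mathbb P(\theta_j^*\not\to\theta')\le r^{-2}\Big(\|x-\theta'\|^2+c\sum_{j>n}\gamma_j^2\Big).$$

*Proof.* Put $D_j=\|\theta_j^*-\theta'\|^2$ and $c=\mathbb Ew^2\,\mathbb EG_{\bar B'}^2$. While the replicate is in $B'$, the conditional mean of $D_j$ is at most $(1-2\mu\gamma_j)D_{j-1}+c\gamma_j^2$. Hence $D_j+c\sum_{i>j}\gamma_i^2$, stopped on leaving $B'$, is a nonnegative supermartingale. The maximal inequality bounds the probability of leaving by the stated expression.

If the replicate never leaves, then almost surely $D_j$ converges and $\sum\gamma_jD_{j-1}<\infty$. Since $\sum\gamma_j=\infty$, the limit is zero. ∎

## D Supplementary Results for the Examples

### D.1 Verification of Conditions for the Gaussian Mixture

Since $|\tanh s-\tanh t|\le2|s-t|^{1/2}$, condition (EC1) holds with $\rho=1/2$ and $G_K$ a multiple of $1+\|y\|^{3/2}+\|\xi\|$. The Gaussian term $\xi$ gives (EC2). The only solutions of $x=\mathbb E[y\tanh\langle y,x\rangle]$ are $0$ and $\pm\theta^{opt}$ (Xu, Hsu and Maleki, 2016), which gives (EC3).

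The noise has norm at most $\|y\|+\mathbb E\|y\|+\|\xi\|$, so it is uniformly sub-Gaussian. As $F$ grows quadratically, (EC4) follows.

### D.2 Proof of Proposition 1

The first claim and (a) follow from Theorems 1 and 2. For the other parts, call an observation *$M$-favorable* if $\|g(\theta^{opt};z)-2M\theta^{opt}\|\le1$. Because of $\xi$, this has probability at least $e^{-cM^2}$ for $M\ge1$.

(b) Fix a large $M$, and let $n$ be the first $M$-favorable index after $N$. The law of $(n-N,z_{N+1},\dots,z_n)$ does not depend on $N$. Put $t=1/(M\gamma_n)$ and
$$\mathcal J=\{w_j\le1\text{ for }N<j<n,\ \ t\le w_n\le t+1\}.$$
Then $\mathbb P_*(\mathcal J)=(1-e^{-1})^{n-N}e^{-t}$, so $\gamma_N\log\mathbb P_*(\mathcal J)\to-1/M$ in probability.

Uniformly over weights in $\mathcal J$, we have $\theta^*_{n-1}=\theta^{opt}+o_p(1)$, and hence $\|\theta_n^*+\theta^{opt}\|\le1/M+o_p(1)$. The data after $n$ are independent of the past. By Lemma 4 and Markov's inequality,
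$$\mathbb P_*(\lim\theta_j^*=-\theta^{opt}\mid\mathcal J)\ge1/2,$$
except on data of probability at most $8/(Mr)^2+o(1)$. Thus
$$\limsup\mathbb P(\gamma_N\log Q_N^*<-2/M)\le8/(Mr)^2.$$
Let $M\to\infty$.

(c) Put $t=\lceil\gamma_{N+1}^{-2/3}\rceil$ and $M=1/(t\gamma_{N+1})$. The event that $w_{N+1}=t$ and $z_{N+1}$ is $M$-favorable has probability at least
$$\exp\{-O(t\log t+M^2)\}=e^{-o(1/\gamma_N)}.$$
On it, the replicate lands within $1/M\to0$ of $-\theta^{opt}$. By Lemma 4, it then converges there with probability tending to one. ∎

## References

- Azizian, W., Iutzeler, F., Malick, J. and Mertikopoulos, P. (2024). What is the long-run distribution of stochastic gradient descent? A large deviations analysis. arXiv:2406.09241.
- Azizian, W., Iutzeler, F., Malick, J. and Mertikopoulos, P. (2025). The global convergence time of stochastic gradient descent in non-convex landscapes: Sharp estimates via large deviations. arXiv:2503.16398.
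- Barbe, P. and Bertail, P. (1995). *The Weighted Bootstrap*. Springer.
- Borkar, V. S. (2002). On the lock-in probability of stochastic approximation. *Combinatorics, Probability and Computing* 11.
- Butyrin, B., Moulines, E., Naumov, A. and Samsonov, S. (2026). Sharp Gaussian approximation for Polyak–Ruppert averaged linear stochastic approximation. arXiv:2611.15442.
- Dupuis, P. and Kushner, H. J. (1985). Stochastic approximations via large deviations: Asymptotic properties. *SIAM Journal on Control and Optimization* 23.
- Fang, Y., Xu, J. and Yang, L. (2018). Online bootstrap confidence intervals for the stochastic gradient descent estimator. *Journal of Machine Learning Research* 19.
- Fathi, A. and Siconolfi, A. (2005). PDE aspects of Aubry–Mather theory for quasiconvex Hamiltonians. *Calculus of Variations and Partial Differential Equations* 22.
- Freidlin, M. I. and Wentzell, A. D. (2012). *Random Perturbations of Dynamical Systems*, 3rd ed. Springer.
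- Heymann, M. and Vanden-Eijnden, E. (2008). The geometric minimum action method: A least action principle on the space of curves. *Communications on Pure and Applied Mathematics* 61.
- Kushner, H. J. (1984). Asymptotic behavior of stochastic approximation and large deviations. *IEEE Transactions on Automatic Control* 29.
- Oza, N. C. and Russell, S. (2001). Online bagging and boosting. *AISTATS*.
- Sheshukova, M., Samsonov, S., Belomestny, D., Moulines, E., Shao, Q.-M., Zhang, Z.-S. and Naumov, A. (2025). Gaussian approximation and multiplier bootstrap for stochastic gradient descent. arXiv:2502.06719.
- Thoppe, G. and Borkar, V. S. (2019). A concentration bound for stochastic approximation via Alekseev's formula. *Stochastic Systems* 9.
- Trashorras, J. and Wintenberger, O. (2014). Large deviations for bootstrapped empirical measures. *Bernoulli* 20.
- Xu, J., Hsu, D. and Maleki, A. (2016). Global analysis of expectation maximization for mixtures of two Gaussians. *NeurIPS*.
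- Zhong, Y., Kuffner, T. and Lahiri, S. (2023). Online bootstrap inference with nonconvex stochastic gradient descent estimator. arXiv:2306.02205.
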